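# The Cost of Dumb Receivers in Pull-Based Video Streaming over Static Massive MU-MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the WiFlix streaming policy of Bethanabhotla, Caire and Neely, in which each of $H$ helpers runs its own max-weight scheduler on shared request queues. Its optimality proof needs receivers that decode several helpers at once. A "dumb" receiver keeps only the strongest stream. We bound the resulting loss when pathloss is constant in time. Suppose that helpers serve groups of a fixed size or have sufficiently many antennas, that requests have bounded burstiness, and that no user needs a whole stream on any of its links. For generic gains, the queues then stay bounded if each helper's spare airtime exceeds $1-1/H$ times the largest airtime that one user can need. This constant is optimal. For periodic videos and smooth strictly concave utilities, as the control parameter $V$ grows, *every* user gets at least its quality in the multi-stream optimum with this airtime set aside. Without genericity, throughput can fall by a factor arbitrarily close to $H$. Finally, we treat any number of antennas, Lipschitz utilities, and arbitrary videos with a null quality level. With $N$ independently shadowed users, each needing an $O(1/N)$ fraction of a stream, the per-user gap to the multi-stream lookahead optimum is $O(1/V+(\log N)/N)$ with high probability.

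## I. Introduction

In a dense wireless network, a user who streams a stored video is often within reach of several base stations, or *helpers*. WiFlix [1] exploits this without deciding which helper the user belongs to. The user keeps one request queue, holding the bits that it has asked for and not yet received, and announces its length. Each helper then picks, on its own, the group of users with the largest queue-weighted sum rate.

Since neighboring helpers read the same queues, they may pick the same user in the same slot. We call this a *collision*. The analysis in [1] assumes an *advanced receiver*, which decodes all colliding streams. Most of the simulations in [1] use the *dumb receiver heuristic* instead: the helpers behave as before, and the user keeps only the strongest stream. The authors observed almost no loss and inferred that collisions are rare. We ask when this is true, and how large the loss can be.

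### A. Motivation and related work

The observation needs an explanation. A long queue attracts all of its helpers at once, and channel hardening removes the fading that might have sent them to different users. Standard max-weight theory [2], [3] does not apply, because the helpers maximize offered rates rather than delivered rates.

The best guarantee that we know how to draw from the literature uses approximate max-weight scheduling [3], [4]. If each user has at most $d$ helpers, the heuristic delivers at least $1/d$ of the maximum weight in each slot, and so supports a fraction $1/d$ of the rate region. This per-slot bound is nearly attained, even for generic gains, when only one queue is nonempty and its $d$ links have similar rates.

Another line of work avoids collisions by computing a user association, often through prices [5], [6]. In static problems it is known that giving each user a single server costs little. Lenstra, Shmoys and Tardos [7] round a fractional assignment while adding at most one job per machine. Shchepin and Vakhania [8] improve this to $1-1/H$ of the largest job. Hsu et al. [9] show that, for generic unit-demand buyers, minimal equilibrium prices cause over-demand of at most one per good. Our Lemma 2 is the bound of [8], extended to ties and realized by perturbing prices. Our genericity condition is a multiplicative relative of that in [9].

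These results concern an assignment made once. The heuristic computes no prices and makes no assignment, and its wasted service feeds back into the queues that determine later collisions. Our main new step is Lemma 3. It shows that, on the excess of the queues over suitable levels, the heuristic does at least as well as max-weight under any price-based association. The idea of comparing backlogs with $V$ times a Lagrange multiplier is from [10].

### B. Contributions

All results assume static gains. The first three also need Assumption 1 below, which holds for a fixed group size and for sufficiently large arrays.

- We bound the throughput loss by $\kappa$ users' worth of airtime per helper, for requests of bounded burstiness below the single-stream rates (Theorem 1). The *tie index* $\kappa$ is at most $1-1/H$ for generic gains.
- We show that the same margin protects the video quality of each individual user as $V\to\infty$, for periodic videos and smooth strictly concave utilities (Theorem 2).
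- We give networks on which the constant $\kappa$ is exact (Theorem 3). They include generic networks, and degenerate networks that lose a factor close to $H$.
- Without Assumption 1, we prove that the heuristic is approximately max-weight on average over time, provided that the users' rate ratios are spread out. This gives a lookahead guarantee for Lipschitz utilities and arbitrary videos with a null quality level (Theorem 4).

## II. System Model

The network is a bipartite graph $\mathcal G=(\mathcal U,\mathcal H,\mathcal E)$ with $N$ users and $H\ge2$ helpers. Each helper has $M$ antennas, serves at most $L\le M$ users per slot, has at least $L$ neighbors, and holds their files. Each user has at least one helper.

### A. Rates and scheduling

The gains $g_{hu}$ are constant in time and positive on edges. As in [1], a user served by $h$ in a group of size $S$ is offered

$$
r_{hu}(S)=s\log_2\Big(1+\frac{M-S+1}{S}\cdot\frac{P_hg_{hu}}{1+\sum_{h'\ne h}P_{h'}g_{h'u}}\Big)\tag{1}
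$$

bits, where $s$ is the number of symbols per slot and $P_h$ is the transmit power. We write $r_{hu}=r_{hu}(L)$.

The set $\mathcal M$ of allowed sizes is either $\{1,\dots,L\}$ (*adaptive load*, as in [1]) or $\{L\}$ (*fixed load*, as in [5]). In slot $t$, helper $h$ picks a group $\mathcal S$ of its neighbors that maximizes $\sum_{u\in\mathcal S}Q_u(t)r_{hu}(|\mathcal S|)$ subject to $|\mathcal S|\in\mathcal M$. Ties are broken arbitrarily. It offers $\mu_{hu}(t)=r_{hu}(|\mathcal S|)$ to each $u\in\mathcal S$, and zero to the others.

**Assumption 1.** Either the load is fixed, or
$$
S\big(r_{hu}(S)-r_{hu}(S+1)\big)<r_{hu}\qquad\text{for all }(h,u)\in\mathcal E,\ 1\le S<L. \tag{2}
$$

**Remark 1.** The left side of (2) is at most $sS\log_2\big[(1+\frac1S)(1+\frac1{M-S})\big]$. Hence (2) holds if every link carries at least $M/(M-L+1)$ nats per symbol at full load. For given gains and $L$, this is true for all large $M$. Condition (2) also implies that $Sr_{hu}(S)$ increases with $S$. It can fail on weak links at moderate $M$, and we do not claim it for the experiment in [1].

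### B. Request queues and congestion control

User $u$ requests chunk $i$ in slot $in$, for $i=0,1,\dots$. We call $n$ slots a *period* and $T$ periods a *frame*. The request size $B_u(t)$ lies in $[0,b]$, and is zero outside the request slots. With dumb receivers,

$$
Q_u(t+1)=[Q_u(t)-\mu_u(t)+B_u(t)]^+,\qquad \mu_u(t)=1\{Q_u(t)>0\}\max_h\mu_{hu}(t). \tag{3}
$$

Each chunk has finitely many size–quality options $(B,D)$, with $0\le D_{\min}\le D\le D_{\max}$. Let $\phi_u$ be a continuous, concave, nondecreasing utility. In a request slot, the *pull congestion control* of [1] does the following:

1. It chooses an option $(B_u(t),D_u(t))$ minimizing $Q_u(t)B-\Theta_u(t)D$.
2. It chooses $\gamma_u(t)\in[D_{\min},D_{\max}]$ maximizing $V\phi_u(\gamma)-\Theta_u(t)\gamma$.
3. It sets $\Theta_u(t+1)=[\Theta_u(t)+\gamma_u(t)-D_u(t)]^+$.

We update the virtual queue $\Theta_u$ only in request slots, so that quality is averaged per chunk. In [1] the recursion is written for every slot, with zero quality between requests. All queues start empty, and $\overline D_u=\liminf_{F\to\infty}\frac1F\sum_{i<F}D_u(in)$.

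### C. The benchmark

Let $\Lambda$ be the rate region with advanced receivers. It consists of the nonnegative vectors dominated by a convex combination of the possible vectors $(\sum_h\mu_{hu})_{u\in\mathcal U}$.

Under Assumption 1, every group satisfies $\sum_u\mu_{hu}/r_{hu}\le L$. Thus each $\lambda\in\rho\Lambda$ has *airtimes* $x_{hu}$ with

$$
x\ge0,\qquad \sum_hx_{hu}r_{hu}=\lambda_u\ \ \forall u,\qquad \sum_ux_{hu}\le\rho L\ \ \forall h. \tag{4}
$$

Conversely, (4) implies $\lambda\in\rho\Lambda$ if all $x_{hu}\le\rho$. Indeed, a vector with entries in $[0,1]$ and sum at most $L$ is dominated by a convex combination of indicators of $L$-element sets.

## III. Prices and Associations

For a price vector $p\in(0,\infty)^{\mathcal H}$, let

$$
q_u(p)=\min_{h:(h,u)\in\mathcal E}p_h/r_{hu}
$$

be the lowest price per bit available to $u$, and let $\mathcal B_p(u)$ be the set of minimizers. We call $p$ *strict* if each $\mathcal B_p(u)$ consists of one helper $h(u)$. A strict $p$ *supports* $\lambda$ if

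$$
\lambda_u<r_{h(u)u}\ \ \forall u,\qquad \sum_{u:h(u)=h}\lambda_u/r_{hu}<L\ \ \forall h.
$$

Prices appear only in the analysis.

### A. Ties

The *tie index* of the network is

$$
\kappa=\max_{p}\ \max_{\emptyset\ne\mathcal H'\subseteq\mathcal H}\ \frac1{|\mathcal H'|}\sum_{u:\,\mathcal B_p(u)\subseteq\mathcal H'}\big(|\mathcal B_p(u)|-1\big). \tag{5}
$$

The network is *generic* if no cycle $h_1,u_1,\dots,h_k,u_k,h_{k+1}=h_1$ of $\mathcal G$ has $\prod_ir_{h_iu_i}/r_{h_{i+1}u_i}=1$. In a generic network, the edges $(h,u)$ with $h\in\mathcal B_p(u)$ form a forest for every $p$. Counting edges bounds the sum in (5) by $|\mathcal H'|-1$. Therefore

$$
\kappa\le1-1/H\quad\text{in every generic network.}
$$

A *format* is a pair $j=(h,S)$ with $S\in\mathcal M$, and we write $r_{ju}=r_{hu}(S)$. For formats $j,j'$ of different helpers, the *share* of a common user $u$ is $r_{ju}/(r_{ju}+r_{j'u})$.

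**Lemma 1.** Fix $\mathcal G$, and let different users have independent gain vectors. The network is almost surely generic in each of the following cases.

(a) *Shadowing.* The gains are bounded, and bounded away from zero on edges. For each edge, $\ln g_{hu}$ has a bounded conditional density given the other gains of $u$. In this case the shares also have bounded densities.

(b) *The pathloss model of [1].* Helpers occupy distinct points of a square torus, user positions have densities, and the gain at distance $d$ is $1/(1+(d/40)^{3.5})$.

*Proof.* It suffices to show that the ratios $r_{ju}/r_{j'u}$ have no atoms. Conditioning on all but one user of a cycle then shows that its product equals one with probability zero.

Let $j=(h,S)$. By (1), $\ln(r_{ju}/r_{j'u})$ is analytic in the gains. Its derivative in $\ln g_{hu}$ is positive, and is bounded away from zero when the gains are bounded. In case (a) the shares also stay in a compact subinterval of $(0,1)$. This proves (a).

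For (b), cut the torus into finitely many pieces, on each of which the distances are Euclidean distances to fixed distinct points $z_1,\dots,z_H$ of the plane. On each piece, the ratio extends analytically to the connected set $\mathbb R^2\setminus\{z_1,\dots,z_H\}$. If one of its level sets had positive area, it would be constant. The implicit function theorem would then express the gain of $h$ as an analytic function of the other gains near $z_h$. Those gains are analytic at $z_h$, whereas $|z-z_h|^{3.5}$ is not. ∎

### B. Rounding by a change of prices

**Lemma 2.** Let $x\ge0$ vanish unless $h\in\mathcal B_p(u)$, and put $\lambda_u=\sum_hx_{hu}r_{hu}$. Suppose that $\lambda_u\le\beta r_{hu}$ on every edge. For each $\eta>0$ there is a strict $p'$, with $p_h<p'_h\le(1+\eta)p_h$, whose association satisfies

$$
\sum_{u:h(u)=h}\lambda_u/r_{hu}\le\sum_ux_{hu}+\kappa\beta\qquad\forall h.
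$$

*Proof.* Write $x_{hu}=z_{hu}\lambda_u/r_{hu}$, where $(z_{hu})_h$ is a probability vector on $\mathcal B_p(u)$. For every nonempty $\mathcal H'$,

$$
\sum_{h\in\mathcal H'}\ \sum_{u:\,h\in\mathcal B_p(u)\subseteq\mathcal H'}(1-z_{hu})=\sum_{u:\,\mathcal B_p(u)\subseteq\mathcal H'}(|\mathcal B_p(u)|-1)\le\kappa|\mathcal H'|.
$$

So some $h\in\mathcal H'$ has inner sum at most $\kappa$. Start from $\mathcal H'=\mathcal H$ and repeatedly remove such a helper, obtaining an order $h_1,\dots,h_H$.

Put $p'_{h_k}=(1+k\eta')p_{h_k}$. For small $\eta'>0$, the unique choice of user $u$ is the earliest member of $\mathcal B_p(u)$. The users of $h$ are then exactly those in its inner sum at the time of its removal. Each of them has $\lambda_u/r_{hu}\le x_{hu}+\beta(1-z_{hu})$. Summing gives the claim. ∎

### C. Max-weight on the excess backlog

**Lemma 3.** Let Assumption 1 hold, let a strict $p$ support $\lambda$, and write $q_u=q_u(p)$. For $V>0$ define $E_u(t)=[Q_u(t)-Vq_u]^+$. There are $\zeta,\delta>0$, independent of $V$, such that every slot with

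$$
E_u(t)\le\zeta Vq_u\qquad\forall u \tag{6}
$$

satisfies

$$
\sum_uE_u(t)\mu_u(t)\ge\sum_uE_u(t)(\lambda_u+\delta). \tag{7}
$$

*Proof.* Since $p$ is strict, we can choose $\zeta$ with $(1+\zeta)q_ur_{hu}\le p_h$ on all edges with $h\ne h(u)$. Under adaptive load, decrease $\zeta$ so that (2) still holds with its left side multiplied by $1+\zeta$. Choose $\delta$ so that $p$ also supports $(\lambda_u+\delta)_u$.

Fix a helper $h$. Call $u$ *urgent* if $h(u)=h$ and $E_u>0$. By (6), an urgent user has

$$
Vp_h<Q_ur_{hu}=Vp_h+E_ur_{hu}\le(1+\zeta)Vp_h,
$$

and every other neighbor of $h$ has $Q_ur_{hu}\le Vp_h$. Let $\mathcal S$ be the group chosen by $h$.

If $|\mathcal S|=L$, it consists of $L$ users with the largest values of $Q_ur_{hu}$. It therefore contains either all urgent users, or $L$ urgent users with the largest values of $E_ur_{hu}$.

If $|\mathcal S|=S<L$, it contains all urgent users. Otherwise, adding a missing urgent user $u$ would gain $Q_ur_{hu}(S+1)>Vp_h$, while the present members would lose only

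$$
\sum_{v\in\mathcal S}Q_v\big(r_{hv}(S)-r_{hv}(S+1)\big)\le\sum_{v\in\mathcal S}\frac{Q_vr_{hv}}{(1+\zeta)S}\le Vp_h .
$$

In both cases, $\sum_{u:h(u)=h}E_u\mu_{hu}$ is at least the sum of the $L$ largest values of $E_ur_{hu}$ among users with $h(u)=h$ (or of all of them, if there are fewer). For these users, the numbers $(\lambda_u+\delta)/r_{hu}$ lie in $[0,1]$ and sum to at most $L$. Hence

$$
\sum_{u:h(u)=h}E_u\mu_{hu}\ge\sum_{u:h(u)=h}E_u(\lambda_u+\delta).
$$

Sum over $h$, and use $\mu_u\ge\mu_{h(u)u}$ whenever $E_u>0$. ∎

The proof credits each user with service from one helper only, so collisions cannot affect (7).

## IV. Policy Performance

### A. Throughput

**Theorem 1.** Let Assumption 1 hold, and suppose that each user $u$ requests at most $Tn\lambda_u$ bits in every frame.

(a) If some strict price vector supports $\lambda$, then $\sup_tQ_u(t)<\infty$ for all $u$.

(b) Such a price vector exists if $\lambda_u\le\beta r_{hu}$ on every edge for some $\beta<1$, and

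$$
\lambda\in\rho\Lambda\quad\text{for some}\quad\rho<1-\frac{\kappa\beta}{L}. \tag{8}
$$

*Proof.* See Appendix A. ∎

Part (a) says that the heuristic matches every price-based association without knowing the prices. In part (b), $\beta$ bounds the fraction of a stream that one user can need. A generic network thus loses at most $(1-1/H)\beta$ of the $L$ streams of each helper. For example, with $H=5$, $L=10$ and $\beta=1/4$, the heuristic is stable below 98% load. If every user hears all five helpers, the per-slot bound guarantees 20%.

### B. Video quality

Suppose that the chunk options repeat every $T$ chunks, as they do when users cycle through a video. Let $\mathcal P_u$ be the convex hull of the pairs $\big(\frac1{Tn}\sum_{i<T}B_i,\ \frac1T\sum_{i<T}D_i\big)$, where $(B_i,D_i)$ ranges over the options of user $u$ for chunk $i$. Consider the problem

$$
\text{maximize }\sum_u\phi_u(d_u)\quad\text{subject to}\quad(\lambda_u,d_u)\in\mathcal P_u\ \ \forall u,\qquad\lambda\in\rho\Lambda. \tag{9}
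$$

For $\rho=1$, this is the network utility maximization of [1], with advanced receivers, written in terms of averages.

**Theorem 2.** Let Assumption 1 hold. Suppose that the videos are periodic, that all qualities exceed $D_{\min}$, and that each $\phi_u$ is strictly concave and continuously differentiable on $[D_{\min},D_{\max}]$ with $\phi_u'>0$. Suppose that $\lambda_u\le\beta r_{hu}$ for all edges and all $(\lambda_u,d_u)\in\mathcal P_u$.

Let $\beta\le\rho<1-\kappa\beta/L$, let (9) be feasible, and let $d^*$ be its unique optimal quality vector. Then pull congestion control with dumb receivers satisfies

$$
\liminf_{V\to\infty}\overline D_u\ge d_u^*\qquad\text{for every user }u,
$$

and $\sup_tQ_u(t)=O(V)$ as $V\to\infty$.

*Proof.* See Appendix A. ∎

Chunks are delivered in order. If their sizes are bounded away from zero, the backlog bound therefore gives a worst-case delay of $O(V)$ periods. A pre-buffering time of that length prevents all stalls.

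### C. Sharpness

Fix $K\ge1$ and $k\ge L$. Consider a network with $K$ common users, adjacent to all helpers, and $k$ private users per helper, who have zero gain from the other helpers. Choose the gains so that all edges have the same rates $r(S)$, and write $r=r(L)$. Take the load fixed or $M$ large, so that Assumption 1 holds.

**Theorem 3.** This network has $\kappa=K(1-1/H)$. For each $\beta\in\big(\frac L{k+K},1\big)$ there are constant chunk sizes whose request rates satisfy $\lambda_u\le\beta r$ and

$$
\lambda\in\rho\Lambda,\qquad\rho=(k+K/H)\beta/L,
$$

and for which the total backlog grows linearly under every tie-breaking rule.

*Proof.* If exactly $d$ helpers have the lowest price, the inner maximum in (5) is $K(d-1)/d$. This gives $\kappa$. To serve rate $\beta r$ to everyone, use airtime $\beta$ on private edges and $\beta/H$ on common edges. These airtimes satisfy (4) and are at most $\rho$. So every $\lambda$ with all $\lambda_u\le\beta r$ lies in $\rho\Lambda$.

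Label the neighbors of each helper by $l=1,\dots,k+K$, giving each common user the same label at all helpers. Give label $l$ a chunk size $b_l\in\big(\frac{nLr}{k+K},n\beta r\big]$. Choose these sizes so that $1,b_1,\dots,b_{k+K}$ are linearly independent over the countable field $\mathbb F=\mathbb Q(r(1),\dots,r(L))$.

A nonempty queue with label $l$ has length $\nu_lb_l-y_l$, where $\nu_l$ is a positive integer and $y_l\in\mathbb F$. In the weight of a group, the coefficient of $b_l$ is $\nu_l$ times the rate offered to that queue. By linear independence, all maximizing groups offer the same rate to each nonempty queue.

By induction on $t$, queue lengths depend only on labels, and all helpers offer the same rate to each nonempty label. A common user thus receives no more than any one helper offers it. The neighbors of a fixed helper receive at most $n\max_{S\in\mathcal M}Sr(S)=nLr$ bits per period in total. They request $\sum_lb_l>nLr$ bits per period. ∎

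Here $\rho+\kappa\beta/L=(k+K)\beta/L$, which can be arbitrarily close to one. Hence $\kappa$ cannot be replaced by a smaller number in (8), or in the backlog claim of Theorem 2. For $K=1$ the graph is a tree, so the constant $1-1/H$ is optimal over generic networks.

For $K\gg k$, instability occurs at a load close to $1/H$. The receivers alone do not cause this loss: if $H$ divides $K$, dividing the common users evenly among the helpers serves them at the same load $\rho$ without collisions.

**Remark 2.** Degeneracy is easy to remove. Let each helper multiply all rates of each of its links by an independent factor, drawn once and uniformly from $[1-\delta_0,1]$, where $\delta_0>0$ is arbitrarily small. The new network is almost surely generic, Assumption 1 is preserved, and the new rate region contains $(1-\delta_0)\Lambda$. Theorems 1 and 2 still apply, since their proofs use (1) only through positivity and monotonicity in $S$. In the example above, slightly *lowering* the rates can therefore multiply the throughput by nearly $H$. The backlog bounds are not uniform in $\delta_0$.

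## V. Arbitrary Videos and Arbitrary Array Sizes

We now drop Assumption 1 and periodicity. Call the network *$(K_0,K_1)$-spread* if, for each pair of formats of different helpers, every interval $I$ contains the shares of at most $K_0+K_1|I|$ common users.

Let all rates lie in $[r_{\min},R]$, and take the chunk size bound $b$ to be at least $R$. Let each helper share users with at most $\Delta\ge1$ other helpers. Put

$$
\chi=\frac R{r_{\min}},\qquad\alpha=\frac b{nr_{\min}},\qquad m=|\mathcal M|,\qquad\omega=\sum_{S\in\mathcal M}\frac1S,
$$

$$
\varepsilon=3\chi\Delta m(1+4\omega K_0)\,\alpha,\qquad A=\chi^2b^2H\Delta m\,(L+36mK_0+12mK_1).
$$

The quantity $\alpha$ bounds the peak airtime of one user. Let $\Psi(t)=\sum_{h,u}Q_u(t)\mu_{hu}(t)$, which is the maximum weight achievable with advanced receivers.

**Lemma 4.** In a $(K_0,K_1)$-spread network, for every sequence of requests and every $F$,

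$$
\sum_{t<Fn}\sum_uQ_u(t)\mu_u(t)\ge(1-\varepsilon)\sum_{t<Fn}\Psi(t)-AF .
$$

*Proof.* See Appendix B. ∎

As in [1], let $\phi_k^{\rm opt}$ be the best utility of frame-averaged qualities in frame $k$. It is attained by an oracle that knows the frame in advance, has advanced receivers, and offers each user at least as many bits in the frame as it requests.

**Theorem 4.** Let the network be $(K_0,K_1)$-spread. Suppose that $D_{\min}=0$ and that each $\phi_u$ is Lipschitz with $\phi_u(0)=0$. Suppose that each chunk has the null option $(0,0)$, and that all other options have size at least some $b_{\min}>0$. For arbitrary videos and $V\ge1$, pull congestion control with dumb receivers keeps all queues bounded by $O(V)$, and

$$
\liminf_{J\to\infty}\Big[\sum_u\phi_u\Big(\frac1{JT}\sum_{i<JT}D_u(in)\Big)-\frac{1-\varepsilon}J\sum_{k<J}\phi_k^{\rm opt}\Big]\ge-\frac{A+5NT(b^2+D_{\max}^2)}V .
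$$

*Proof.* See Appendix C. ∎

A null option is also assumed in the appendix of [1].

**Corollary 1.** Take videos and utilities as in Theorem 4, and gains as in Lemma 1(a). Let $N$ grow with $n\ge cN$ for a constant $c>0$, and keep all other parameters and bounds fixed. With probability $1-O(N^{-5})$, simultaneously for all videos and all $V\ge1$, the utility gap per user to the lookahead optimum is

$$
O\Big(\frac1V+\frac{\log N}N\Big).
$$

*Proof.* The shares have bounded densities. Cut $[0,1]$ into $Y=O(N/\log N)$ equal cells so that, for each pair of formats, each cell contains at most $\log_2N$ shares in expectation. By the Chernoff bound, a cell contains more than $6\log_2N$ shares with probability at most $N^{-6}$. An interval $I$ meets at most $Y|I|+2$ cells.

A union bound gives $K_0=O(\log N)$ and $K_1=O(N)$ with the stated probability. Thus $\varepsilon=O((\log N)/N)$ and $A=O(N)$. Since $\phi_k^{\rm opt}=O(N)$, Theorem 4 gives the claim. ∎

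The constants in this section are large, so Corollary 1 is an asymptotic statement.

**Remark 3.** The assumption of static gains cannot simply be dropped. Take $H=2$ and $L=1$. Let users take turns at a location where both links have rate $R$, and let them have rate $r_{\min}$ elsewhere. Advanced receivers obtain $2R$ bits per slot in total. No scheduler with dumb receivers obtains more than $R+r_{\min}$, however many users there are.

## Appendix A: Proof of Theorems 1 and 2

In this appendix, $O(1)$ denotes a bound independent of $V$ and of time, and $\|\cdot\|$ is the Euclidean norm.

**Lemma 5.** In the setting of Lemma 3, let $Z(t)$ be a vector that contains $E(t)$ as a subvector, with $Z(0)=0$ and $\|Z(t+1)-Z(t)\|\le C_1$. Suppose that every frame $[t_0,t_1)$ throughout which (6) holds satisfies

$$
\|Z(t_1)\|^2\le\|Z(t_0)\|^2+C_2-c\|Z(t_0)\|, \tag{10}
$$

where $C_1,C_2,c>0$ do not depend on $V$. Then, for all large $V$ and all $t$, we have $\|Z(t)\|\le C:=C_2/c+2TnC_1$.

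*Proof.* Take $V$ with $\zeta V\min_uq_u\ge C$. We show by induction that $\|Z\|\le C_2/c+TnC_1$ at the start of each frame. If this holds at $t_0$, then $\|Z\|\le C$ throughout the frame, and so (6) holds there. If $\|Z(t_0)\|\le C_2/c$, the bound on increments gives the claim at $t_1$. Otherwise (10) gives it. ∎

By (3), $E_u(t+1)\le[E_u(t)-\mu_u(t)+B_u(t)]^+$. Squaring and applying Lemma 3, in every slot satisfying (6) we get

$$
\|E(t+1)\|^2\le\|E(t)\|^2+2\sum_uE_u(t)\big(B_u(t)-\lambda_u-\delta\big)+O(1). \tag{11}
$$

### Proof of Theorem 1

(a) Here $V$ is only a parameter of the analysis. Sum (11) over a frame. The increments of $E$ are bounded, so replacing $E_u(t)$ by $E_u(t_0)$ costs $O(1)$. The bound on requests then gives

$$
\|E(t_1)\|^2\le\|E(t_0)\|^2-2Tn\delta\sum_uE_u(t_0)+O(1).
$$

Lemma 5 with $Z=E$ and one large $V$ gives $Q_u(t)\le Vq_u+C$ for all $t$.

(b) Among the solutions of (4), choose one minimizing $\sum x_{hu}$. Let $\nu_h\ge0$ be optimal multipliers for the helper constraints, and put $p_h=1+\nu_h$. Then $x$ minimizes $\sum p_hx_{hu}$ subject to the first two conditions of (4). So $x_{hu}=0$ unless $h\in\mathcal B_p(u)$. Lemma 2 gives a strict $p'$ with loads at most $\rho L+\kappa\beta<L$. Since $\beta<1$, it supports $\lambda$. ∎

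### Proof of Theorem 2

*Step 1: a reference point.* Fix $\xi>0$. Maximize $\sum_u\phi_u(d_u)-\xi\sum x_{hu}$ subject to (4) and $(\lambda_u,d_u)\in\mathcal P_u$. Let $(x,\lambda,d)$ be a solution.

Every feasible point has $x_{hu}\le\beta\le\rho$, so the feasible pairs $(\lambda,d)$ are exactly those of (9). The utility of $d$ is within $\xi HL$ of the optimum of (9). By compactness and strict concavity, $d\to d^*$ as $\xi\to0$.

The constraints are polyhedral, so the helper constraints have multipliers $\nu_h\ge0$. Put $p_h=(\xi+\nu_h)/n$, $q_u=q_u(p)$ and $\theta_u=\phi_u'(d_u)>0$. Maximality of the Lagrangian shows that $x_{hu}=0$ unless $h\in\mathcal B_p(u)$. It also shows that $(\lambda_u,d_u)$ maximizes $\phi_u(d)-nq_u\lambda$ over $\mathcal P_u$. By the first-order condition, the same point maximizes $\theta_ud-nq_u\lambda$ there.

Write

$$
(n\lambda_u,d_u)=\frac1T\sum_{i<T}(B^\circ_{ui},D^\circ_{ui}), \tag{12}
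$$

with each summand in the convex hull of the options of chunk $i$. Each summand maximizes $\theta_uD-q_uB$ over its hull, since otherwise the average could be improved. Extend the summands periodically in $i$.

Fix $\eta>0$. Lemma 2 gives a strict $p'$ that supports $\lambda$. Put $q_u'=q_u(p')$ and $\theta_u'=\theta_uq_u'/q_u$, so that $\theta_u<\theta_u'\le(1+\eta)\theta_u$. Define

$$
E_u=[Q_u-Vq_u']^+,\qquad\Xi_u=[\Theta_u-V\theta_u']^+ .
$$

*Step 2: the quality decision.* In request slot $in$, put $\tilde B=B_u(in)-B^\circ_{ui}$ and $\tilde D=D_u(in)-D^\circ_{ui}$. The user's rule and the choice of the reference point give

$$
Q_u\tilde B\le\Theta_u\tilde D,\qquad V\theta_u'\tilde D\le Vq_u'\tilde B. \tag{13}
$$

We claim that

$$
E_u\tilde B\le\Xi_u\tilde D. \tag{14}
$$

This is trivial if $E_u=\Xi_u=0$. If both are positive, add the two inequalities in (13). Two cases remain.

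- Suppose that $E_u>0=\Xi_u$ and $\tilde B>0$. Then $\Theta_u\tilde D\ge Q_u\tilde B>Vq_u'\tilde B\ge V\theta_u'\tilde D$, and $\tilde D>0$. Hence $\Theta_u>V\theta_u'$, a contradiction.
- Suppose that $\Xi_u>0=E_u$ and $\tilde D<0$. Then $Q_u\tilde B\le\Theta_u\tilde D<V\theta_u'\tilde D\le Vq_u'\tilde B$, and $\tilde B<0$. Hence $Q_u>Vq_u'$, a contradiction.

This proves (14).

*Step 3: the auxiliary variable.* Let $\Gamma_u(\theta)$ be the maximizer of $\phi_u(\gamma)-\theta\gamma$ on $[D_{\min},D_{\max}]$. It is continuous and nonincreasing, and $\gamma_u=\Gamma_u(\Theta_u/V)$. We have $\Gamma_u(\theta_u)=d_u$. We also have $\Gamma_u(\theta_u')<d_u$, because $\theta_u'>\phi_u'(d_u)$ and $d_u>D_{\min}$. So there is $\delta'>0$, independent of $V$, such that $\gamma_u\le d_u-\delta'$ whenever $\Xi_u>0$.

*Step 4: the drift.* Let $Z=(E,\Xi)$. In a request slot, $\Xi_u^2$ grows by at most $2\Xi_u(\gamma_u-D_u)+O(1)$. Combine this with (11), (14) and Step 3. Over a frame in which (6) holds for $p'$, the increase of $\frac12\|Z\|^2$ is at most

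$$
\sum_{i,u}\Big[E_u(in)B^\circ_{ui}+\Xi_u(in)(d_u-\delta'-D^\circ_{ui})\Big]-\sum_{t,u}E_u(t)(\lambda_u+\delta)+O(1),
$$

where $i$ and $t$ range over the chunks and slots of the frame. Replace $Z(t)$ by $Z(t_0)$, at a cost of $O(1)$, and use (12). The bound becomes

$$
-Tn\delta\sum_uE_u(t_0)-T\delta'\sum_u\Xi_u(t_0)+O(1).
$$

Lemma 5 now gives $Q_u(t)\le Vq_u'+C$ and $\Theta_u(t)\le V\theta_u'+C$ for all $t$ and all large $V$. This proves the backlog claim.

Finally, $\sum_{i<F}(\gamma_u(in)-D_u(in))\le\Theta_u(Fn)$, which is bounded in $F$. Hence

$$
\overline D_u\ge\Gamma_u\big((1+\eta)\theta_u+C/V\big).
$$

Let $V\to\infty$, then $\eta\to0$, and then $\xi\to0$. ∎

## Appendix B: Proof of Lemma 4

For a format $j=(h,S)$, consider the weights $X_{ju}(t)=Q_u(t)r_{ju}$ of the neighbors of $h$. Let $\tau_j(t)$ be the $S$-th largest weight. Let $\Psi_j(t)$ be the sum of the $S$ largest weights, and $\Phi_j(t)$ the sum of their squares. Put $\Psi_h=\max_{S\in\mathcal M}\Psi_{(h,S)}$, so that $\Psi=\sum_h\Psi_h$.

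In a request slot, each weight rises by at most $bR$. In any other slot, it does not rise, and it falls by at most $w:=R^2$. Since $\Psi(0)=0$, and $\Psi(in)\le\Psi(t)$ for $(i-1)n<t\le in$,

$$
\Sigma:=\sum_{i<F}\Psi(in)\le\frac1n\sum_{t<Fn}\Psi(t).
$$

The *waste* of user $u$ in a slot is $W_u=Q_u(\sum_h\mu_{hu}-\max_h\mu_{hu})$. It suffices to bound the total waste by $n\varepsilon\Sigma+AF$. Request slots contribute at most $\Sigma\le\chi\Delta m\,n\alpha\Sigma$.

In any other slot $t$, call $u$ *persistent* if $X_{ju}(t+1)>\tau_j(t+1)$ for some format $j$ of one of its helpers. Otherwise call it *marginal*.

*Persistent users.* If $u$ is persistent through $j$, it has one of the $S$ largest weights at time $t+1$, and $Q_u(t+1)=Q_u(t)-\mu_u(t)>0$. Since no weight rises,

$$
\Phi_j(t)-\Phi_j(t+1)\ge\sum_u\big(X_{ju}(t)^2-X_{ju}(t+1)^2\big)\ge r_{\min}^2\sum_uQ_u(t)\mu_u(t),
$$

where both sums are over the users persistent through $j$.

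In slot $in$, $\Phi_j$ rises by at most $2bR\,\Psi_j(in)+Lb^2R^2$. It starts at zero and stays nonnegative, so its total fall is at most its total rise. Also $W_u\le\Delta Q_u\mu_u$. Summing over the $Hm$ formats bounds the waste of persistent users by

$$
2\chi\Delta m\,n\alpha\,\Sigma+\chi^2b^2H\Delta mL\,F. \tag{15}
$$

*Marginal users.* If a marginal user is selected in format $j$, then

$$
\tau_j(t)\le X_{ju}(t)\le X_{ju}(t+1)+w\le\tau_j(t)+w. \tag{16}
$$

Its waste is at most the sum of $\min(X_{ju},X_{j'u})$ over the pairs of formats $\{j,j'\}$ in which it is selected. Fix one such pair. We count its collisions at marginal users with $Q_u>0$, each at cost $\min(X_{ju},X_{j'u})$.

Put $y(t)=\tau_j(t)+\tau_{j'}(t)$. An *epoch of level $k$* is the set of non-request slots of one period in which $\lfloor y(t)/w\rfloor=k$. Let $\tau_j^*,\tau_{j'}^*,y^*$ be the values in its last slot. Both thresholds are nonincreasing in the epoch, so each varies by less than $w$. By (16), every counted collision in the epoch has

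$$
X_{ju}\in[\tau_j^*,\tau_j^*+2w],\qquad X_{j'u}\in[\tau_{j'}^*,\tau_{j'}^*+2w].
$$

This has three consequences.

1. The share of $u$ equals $X_{ju}/(X_{ju}+X_{j'u})$, so it lies in $\big[\frac{\tau_j^*}{y^*+2w},\frac{\tau_j^*+2w}{y^*+2w}\big]$. At most $K_0+2wK_1/(y^*+2w)$ users have such a share.
2. Between two counted collisions of one user, $X_{ju}$ falls by at least $r_{\min}^2$. Each user therefore has at most $1+2\chi^2\le3\chi^2$ of them in the epoch.
3. Each collision costs at most $y^*+2w$.

Since $y^*<(k+1)w$, the epoch costs at most

$$
f(k)=3\chi^2w\big(K_0(k+3)+2K_1\big).
$$

Let $l_i=\lfloor y(in)/w\rfloor$ and $a=\lceil2b/R\rceil\le3b/R$. The epochs of period $i$ have distinct levels between $l_{i+1}$ and $l_i+a$. Put $G(l)=\sum_{0\le k<l}f(k)$. Since $G(l_0)=0\le G(l_F)$, the total cost of the pair is at most

$$
\begin{aligned}
\sum_{i<F}\big[G(l_i+a+1)-G(l_{i+1})\big]
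&\le\sum_{i<F}\big[G(l_i+a+1)-G(l_i)\big]\\
&\le(a+1)\sum_{i<F}f(l_i+a)\\
&\le12\chi K_0\,n\alpha\sum_{i<F}y(in)+\chi^2b^2(72K_0+24K_1)F .
\end{aligned}
$$

The last step uses $a+1\le4b/R$, $a+3\le6b/R$, $R\le b$ and $\chi b/R=n\alpha$.

Each format belongs to at most $\Delta m$ pairs, and $\tau_{(h,S)}\le\Psi_h/S$. The sum of $y(in)$ over all pairs is thus at most $\Delta m\omega\Psi(in)$. There are at most $H\Delta m^2/2$ pairs. The waste of marginal users is therefore at most

$$
12\chi\Delta m\omega K_0\,n\alpha\,\Sigma+\chi^2b^2H\Delta m^2(36K_0+12K_1)F .
$$

Adding (15) and the contribution of the request slots gives $n\varepsilon\Sigma+AF$. ∎

## Appendix C: Proof of Theorem 4

We follow the lookahead argument of [1], [3], with Lemma 4 in place of exact max-weight scheduling.

Let $\ell$ be a common Lipschitz constant of the utilities. If $\Theta_u>V\ell$, then $\gamma_u=0$. Hence $\Theta_u\le V\ell+D_{\max}$ always. If $Q_ub_{\min}>\Theta_uD_{\max}$, the null option is chosen. Hence $Q_u\le(V\ell+D_{\max})D_{\max}/b_{\min}+b$ always.

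The utility bound is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$. Let $F=JT$. Service exceeds the available bits only when a nonempty queue empties, which happens at most $F$ times. Thus $\sum_{t<Fn}\mu_u(t)\le(b+R)F\le2bF$.

Below, unmarked sums range over all users and all $t<Fn$. Terms involving $\gamma$ or $D$ occur only in request slots. Squaring the queue recursions and summing gives

$$
0\le\sum(Q_uB_u-\Theta_uD_u)+\sum\Theta_u\gamma_u-\sum Q_u\mu_u+\tfrac12NF(3b^2+D_{\max}^2). \tag{17}
$$

Let $B^*,D^*,\mu^*$ be the oracle's decisions. Reduce $\mu_u^*$ so that its total in each frame equals that of $B_u^*$. Let $\gamma_u^*$ be the frame average of $D_u^*$.

The user's decisions are at least as good as both the oracle's decisions and the null decisions. Hence

$$
Q_uB_u-\Theta_uD_u\le(1-\varepsilon)(Q_uB_u^*-\Theta_uD_u^*),
$$

$$
\Theta_u\gamma_u-V\phi_u(\gamma_u)\le(1-\varepsilon)\big(\Theta_u\gamma_u^*-V\phi_u(\gamma_u^*)\big).
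$$

Lemma 4 gives $\sum Q_u\mu_u\ge(1-\varepsilon)\sum Q_u\mu_u^*-AF$.

In each frame, $B_u^*$ and $\mu_u^*$ have the same total, which is at most $Tb$. So the sum of $Q_u(B_u^*-\mu_u^*)$ over the frame is at most $Tb$ times the oscillation of $Q_u$ in that frame. These oscillations add up to at most $\sum_{t<Fn}(B_u+\mu_u)\le3bF$. The same argument applies to $\Theta_u$, whose oscillation in a frame is at most $TD_{\max}$. Therefore

$$
\sum Q_u(B_u^*-\mu_u^*)\le3NTb^2F,\qquad\sum\Theta_u(\gamma_u^*-D_u^*)\le NTD_{\max}^2F .
$$

Substitute these bounds in (17) and divide by $VF$:

$$
\frac1F\sum\phi_u(\gamma_u)\ge\frac{1-\varepsilon}J\sum_{k<J}\phi_k^{\rm opt}-\frac{A+5NT(b^2+D_{\max}^2)}V .
$$

The average of $D_u$ is at least the average of $\gamma_u$ minus $\Theta_u(Fn)/F$. Jensen's inequality, together with the monotonicity and Lipschitz continuity of $\phi_u$, completes the proof. ∎
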